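# Weak-to-Strong Generalization via the Posterior Mean Teacher: What One Training Rule Can Achieve across Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2026) showed that a student outperforms its weak teacher by their expected misfit when it equals its *posterior mean teacher*, with no convexity assumption. This condition depends on the target task, which the training procedure does not know. We ask when a single procedure can meet it on a whole class of tasks. We answer the question for Gaussian teachers, arbitrary task classes, and smooth Bregman losses, including cross-entropy.

If the condition holds exactly, the student must copy the teacher along the affine hull of the class, so nonconvex structure is of no use. If it holds approximately, nonconvex structure can help, and we determine the optimal gain up to dimension-free errors. The optimal student draws several tasks from the posterior and predicts the teacher from these draws alone. For sparse regression the optimal gain obeys a zero–one law. For the ridge model of Xu et al., we find the sharp trade-off between misfit and distance to the posterior mean teacher, and show that their infinitely wide student attains it.

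## 1 Introduction

Weak-to-strong generalization (W2SG) is the observation that a strong model fine-tuned on the labels of a weak one can be more accurate than its supervisor (Burns et al., 2023). Misfit-based theory explains this through the disagreement between the two models. Charikar et al. (2024) and Mulgund and Pabbaraju (2025) prove that the gain is at least the misfit when the student projects the teacher onto a convex class containing the target. Xu et al. (2026) dispense with convexity by averaging over training runs. Their argument gives

$$|\text{Gain}-\text{Misfit}|\le\epsilon. \tag{★}$$

The residual $\epsilon$ vanishes when the student equals its posterior mean teacher, the conditional expectation of the teacher given the student.

This expectation is taken under the law of the teacher, and that law changes with the target. A training procedure may know which targets are possible, but it does not know which one it faces. For the condition to serve as a guarantee, one procedure must meet it on all of them. Xu et al. verify it in a ridge regression model whose mean teacher is asymptotically negligible next to the teacher's noise. This leaves a basic question:

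> For which classes of tasks can one training rule stay close to its posterior mean teacher on every task, and how much can it then gain?

We answer this question with no restriction on the student's architecture, optimizer, or number of pseudo-labels. The main tool is a family of *replica students*, which retain from the teacher only $k$ posterior samples of the task. Given these samples, the teacher is strongly log-concave, however nonconvex the task class is. A transport inequality then shows that no student with a small residual can do much better than they do.

**Takeaways.**

- **The exact condition is a linear one.** The best rule that meets it on every task is projection onto the affine hull of the class (Theorem 4.1).
- **The approximate condition has an explicit optimum.** For every class, the best gain is the misfit of the replica student under a least favorable prior, up to errors independent of dimension (Theorems 4.2 and 4.3).
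- **The optimum can be computed.** Sublinear sparsity permits the full gain and linear sparsity permits none (Corollary 5.1). In ridge regression with an informative teacher, the distance to the posterior mean teacher stays positive at infinite width, but is the smallest possible for the misfit (Theorem 5.2).

## 2 Related Work

Besides the misfit analyses above, W2SG theory has computed the risks of particular students. These include ridge and ridgeless regression (Dong et al., 2025; Moniri and Hassani, 2025; Zeinalpour and Najafi, 2026), random features (Medvedev et al., 2025; D. Wu et al., 2026), and stochastic gradient descent (W. Wu et al., 2026). We instead optimize over all training rules, subject to the condition of Xu et al. To our knowledge, this question has not been studied.

For one fixed law, the condition is known as self-consistency (Tarpey and Flury, 1996). Requiring it for a family of laws makes the student a Rao–Blackwellization of the teacher. Our exact result is elementary and belongs to the classical theory of sufficiency and unbiased estimation (Lehmann and Scheffé, 1950; Bahadur, 1957). For classes with nonempty interior it is an instance of completeness. The approximate problem resembles the information bottleneck (Tishby et al., 1999), since the student must discard much of the teacher while keeping what it says about the task. Our achievability proof borrows the telescoping argument of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). The converse combines the standard semiconvexity of Gaussian mixture log-densities with Talagrand's inequality.

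## 3 Preliminaries

**Notations.** We identify a model with its dual (logit) function in $\mathcal H=L^2(\mu_X;\mathbb R^K)$, and use the norm and inner product of $\mathcal H$. The quadratic Wasserstein distance is $\mathcal W_2$.

**Background on Bregman Divergence.** Let $\psi:\mathbb R^K\to\mathbb R$ be convex with a $2$-Lipschitz gradient. Put $\Psi(u)=\mathbb E_X\psi(u(X))$ and

$$D(u,v)=\Psi(v)-\Psi(u)-\langle\nabla\Psi(u),v-u\rangle .$$

This is the expected Bregman divergence, generated by the conjugate of $\psi$, between the predictions $\nabla\psi(u(X))$ and $\nabla\psi(v(X))$. The choice $\psi=\|\cdot\|^2$ gives the squared loss $D(u,v)=\|u-v\|^2$. Log-sum-exp gives KL divergence, whose risk differences are those of cross-entropy.

**W2SG Problem Setup.** Fix a $d$-dimensional subspace of $\mathcal H$, identified isometrically with $\mathbb R^d$. A *task* is a ground truth $\theta$ in a nonempty class $\Theta\subseteq\mathbb R^d$. As in the ridge model of Xu et al., the teacher is Gaussian:

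$$W\sim P_\theta=\mathcal N(\theta,\sigma^2I_d),\qquad B:=d\sigma^2 .$$

A *training rule* is a Markov kernel from $W$ to student parameters $W'$ in a standard Borel space. The student is a measurable function $T=T(W')\in\mathcal H$ with finite second moment on each task. The rule may depend on $\Theta$, which models pre-training, but not on $\theta$. Any procedure that learns from the teacher's pseudo-labels is a rule.

The posterior mean teacher is $\widehat W=\mathbb E_\theta[W\mid W']$. For asymmetric losses this is the *dual* posterior mean of Xu et al. Define

$$\begin{aligned}
G_\theta&=\mathbb E_\theta[D(\theta,W)-D(\theta,T)] &&\text{(gain)},\\
M_\theta&=\mathbb E_\theta D(T,W) &&\text{(misfit)},\\
\rho_\theta&=\mathbb E_\theta\|T-\widehat W\|^2 &&\text{(posterior gap)},
\end{aligned}$$

and $\zeta_\theta^2=\mathbb E_\theta\|T-\theta\|^2$. When $\theta$ is drawn from a prior $\pi$ with finite second moment, we write $G,M,\rho,\zeta^2$ for the averages. In that case $\widehat W=\mathbb E[W\mid W',\theta]$.

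**Previous Misfit-based Result.** In this notation, the proof of Theorem 4.1 of Xu et al. yields the following. Appendix A recalls the argument.

**Lemma 3.1.** *For a fixed task, or on average over a prior,*

$$|G-M|\le\epsilon:=2\zeta\sqrt\rho,\qquad \zeta\le\sqrt B+\sqrt\rho,\qquad G\le B .$$

## 4 W2SG through the Lens of Posterior Replicas

We begin with rules that meet the condition exactly. Let $\Pi$ be the orthogonal projection onto the affine hull of $\Theta$.

**Theorem 4.1.** *If a rule has $\rho_\theta=0$ for all $\theta\in\Theta$, then $\Pi T=\Pi W$ almost surely. The rule $W'=T=\Pi W$ has $\rho_\theta=0$ on $\Theta$, and among all such rules it has the largest gain on every task. In particular, if $\Theta$ contains $d+1$ affinely independent tasks, the only such student is $T=W$.*

**Remark 4.1.** For squared loss, projecting $W$ onto the closed convex hull of $\Theta$ is at least as accurate as any such student, in every run. Indeed, this is the same as projecting $\Pi W=\Pi T$, and projections do not increase the distance to $\theta$. The exact condition therefore never improves on the convex projection of Charikar et al.

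A small positive gap allows much more. Fix a prior $\pi$, and let $\pi_w$ be the posterior of $\theta$ given $W=w$.

**Definition 4.1 (Replica student).** Draw $\theta_1,\dots,\theta_k$ independently from $\pi_W$. Set

$$W'=\theta_{1:k},\qquad T_k=\mathbb E[W\mid\theta_{1:k}],$$

where the expectation is computed under the prior $\pi$. Write

$$R_k(\pi)=\mathbb E D(T_k,W),\qquad V_k(\pi)=\mathbb E\|T_k-W\|^2 .$$

The replica student uses $\pi$ and $W$, but neither the true task nor the loss. Our main result is that these students are optimal.

**Theorem 4.2.** *Let $\pi$ be any prior with finite second moment, and let $k\ge1$.*

*(i) For some $j\le k$, the $j$-replica student has $\rho\le B/k$ and $G\ge R_k(\pi)-4B/\sqrt k$.*

*(ii) Every training rule satisfies*

$$M\le\rho+\left(\sqrt{R_k(\pi)}+\sqrt{k\epsilon}\right)^2. \tag{1}$$

*Consequently, $\rho\le\delta B$ implies $G\le R_k(\pi)+6B\sqrt k\,\delta^{1/4}$.*

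Part (i) holds because the true task behaves as one more replica, so the posterior gaps telescope. For part (ii), a small residual forces the student to retain almost everything the teacher says about the task. The student can then generate nearly correct replicas by itself, and so it predicts the teacher almost as well as they do. This caps its misfit, and hence its gain.

We next remove the prior. Define the best uniform gain at a given gap, and the least favorable replica misfit:

$$\mathsf G(\Theta,\delta)=\sup\Big\{\inf_{\theta\in\Theta}G_\theta:\ \rho_\theta\le\delta B\text{ for all }\theta\in\Theta\Big\},\qquad R_k(\Theta)=\inf_\pi R_k(\pi).$$

The supremum is over all rules. The infimum defining $R_k(\Theta)$ is over finitely supported priors on $\Theta$.

**Theorem 4.3.** *For every class $\Theta$, every $k\ge1$, and every $\delta\ge0$,*

$$\mathsf G(\Theta,\delta)\le R_k(\Theta)+6B\sqrt k\,\delta^{1/4},\qquad \mathsf G\big(\Theta,7/\sqrt k\big)\ge R_k(\Theta)-6B/\sqrt k .$$

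*Hence, for fixed $B$ and any sequence of classes $\Theta_d\subseteq\mathbb R^d$,*

$$\mathsf G_\infty:=\lim_{\delta\downarrow0}\limsup_{d\to\infty}\mathsf G(\Theta_d,\delta)=\lim_{k\to\infty}\limsup_{d\to\infty}R_k(\Theta_d). \tag{2}$$

Thus $\mathsf G_\infty$ is the largest gain compatible with a vanishing posterior gap in high dimension. The following bound relates it to the number of directions in which the task is already known once the teacher is seen.

**Proposition 4.4.** *If $C(w)$ is the covariance matrix of $\pi_w$, then*

$$R_k(\pi)\le V_k(\pi)\le\sigma^2\,\mathbb E\operatorname{tr}\big(I+(k-1)\sigma^{-2}C(W)\big)^{-1}.$$

## 5 Symmetric Bregman: Sparse and Ridge Regression

We now compute these quantities for squared loss. The teacher's risk is then $B$, so $\mathsf G_\infty=B$ means that all of its error is removed.

**Corollary 5.1.** *Fix $B$ and use squared loss.*

*(a) Let $A\subset\mathbb R^b$ be a fixed finite set of affine dimension $r$, and let $\Theta_d=\sigma A^{d/b}$ for $d$ divisible by $b$. Then $\mathsf G_\infty=B(1-r/b)$.*

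*(b) Let $\Theta_d$ be a union of $e^{o(d)}$ affine subspaces of dimension $p$, where $p/d\to\kappa$. Then $\mathsf G_\infty=B(1-\kappa)$.*

*(c) Let $\Theta_d$ consist of all $p$-sparse vectors. Then $\mathsf G_\infty=B$ if $p=o(d)$, and $\mathsf G_\infty=0$ if $\liminf p/d>0$.*

The upper bound in (a) and the second claim of (c) hold for every loss in Section 3, including cross-entropy. Part (c) separates the exact and approximate conditions as far as possible. For $1\le p=o(d)$, the exact condition forces $T=W$, while a vanishing gap permits the full gain.

**Remark 5.1.** These limits concern the posterior mean mechanism, not W2SG itself. On the cube $\{\pm t\sigma\}^d$, part (a) gives $\mathsf G_\infty=0$ for each fixed $t>0$. Yet rounding the teacher to the cube has risk $4t^2\Phi(-t)B$, which is tiny for large $t$; here $\Phi$ is the standard normal distribution function. Likewise, for $d\ge3$, the risk formula of James and Stein (1961) shows that their estimator has $G_\theta=M_\theta>0$ on all of $\mathbb R^d$.

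We finally return to Example 1 of Xu et al., with $B=1$. Their ridge student is trained on $n<d$ isotropic Gaussian inputs. As its width tends to infinity, it becomes the minimum-norm interpolant

$$T=\mathbf PW,$$

where $\mathbf P$ projects onto a uniformly random $n$-dimensional subspace independent of $W$. We take $W'=T$. For a signal-to-noise ratio $s\ge0$, put

$$a=\frac{s}{1+s},\qquad \Gamma(m)=\frac{am^2}{1+am}.$$

**Theorem 5.2.** *Use squared loss and $B=1$.*

*(i) Let $\theta\sim\mathcal N(0,s\sigma^2I_d)$ with $s>0$. In every dimension, every rule satisfies $\rho\ge\Gamma(M)$. Every replica student attains equality.*

*(ii) Let $n/d\to\gamma\in(0,1)$ and $\|\theta\|^2\to s\ge0$. The minimum-norm student satisfies*

$$M_\theta\to M_*=(1-\gamma)(1+s),\qquad \rho_\theta\to\Gamma(M_*)=\frac{s(1+s)(1-\gamma)^2}{1+s(1-\gamma)}.$$

*The same limits hold on average over the prior in (i).*

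**Remark 5.2.** The assumptions of Xu et al. correspond to $s=0$, where the gap vanishes. For every $s>0$ it stays positive, even at infinite width. This is unavoidable, since no rule with the same misfit does asymptotically better. It matters that the posterior conditions on the student and not on its training inputs. Revealing $\mathbf P$ would raise the limiting gap to $(1-\gamma)s$.

## 6 Conclusion and Limitations

We have determined what the posterior mean condition can deliver when the training rule does not know its task. The exact condition reduces to linear projection, and the approximate condition is governed by posterior replicas.

The results assume an unbiased isotropic Gaussian teacher in dual coordinates. For asymmetric losses, they address the dual posterior mean and the forward risk; the primal version is not covered. We do not claim that the exponents in Theorems 4.2 and 4.3 are sharp, or that replica students are efficient for general priors. It would be interesting to know whether $\mathsf G_\infty>0$ always comes from an approximate union of subspaces, as in Corollary 5.1(b).

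# Appendix

## A Previous Results and Basic Facts

We use two published inequalities. Let $p\propto e^{-U}$ be a probability density on $\mathbb R^d$, where $U$ is $C^2$ and $\nabla^2U\succeq\sigma^{-2}I$.

- **Transport** (Talagrand, 1996; Otto and Villani, 2000). Every probability measure $q$ satisfies $\mathcal W_2^2(q,p)\le2\sigma^2\,\mathrm{KL}(q\|p)$.
- **Covariance** (Brascamp and Lieb, 1976). $\operatorname{Cov}(p)\preceq\int(\nabla^2U)^{-1}\,dp$.

The function $F=D(u,\cdot)$ is convex and nonnegative, with a $2$-Lipschitz gradient. Hence $\|\nabla F\|^2\le4F$, and

$$F(v')\le F(v)+\|\nabla F(v)\|\,\|v'-v\|+\|v'-v\|^2\le\big(\sqrt{F(v)}+\|v'-v\|\big)^2.$$

Therefore

$$\sqrt{D(u,\cdot)}\ \text{is $1$-Lipschitz},\qquad D(u,v)\le\|u-v\|^2. \tag{3}$$

Expanding the definition gives the three-point identity

$$D(u,w)=D(u,m)+D(m,w)+\langle\nabla\Psi(m)-\nabla\Psi(u),w-m\rangle. \tag{4}$$

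Let $Y$ be square integrable and measurable with respect to a $\sigma$-field $\mathcal F$, and put $m=\mathbb E[W\mid\mathcal F]$. Then (4) gives the Bregman bias–variance decomposition

$$\mathbb ED(Y,W)=\mathbb ED(Y,m)+\mathbb ED(m,W). \tag{5}$$

**Proof of Lemma 3.1.** Apply (4) with $(u,m,w)=(\theta,T,W)$, and condition on $(W',\theta)$. This gives

$$G-M=\mathbb E\langle\nabla\Psi(T)-\nabla\Psi(\theta),\widehat W-T\rangle.$$

Cauchy–Schwarz proves the first claim. Jensen's inequality gives $\mathbb E\|\widehat W-\theta\|^2\le B$, so the triangle inequality proves the second. Finally, $G\le\mathbb ED(\theta,W)\le B$ by (3). ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.1

All the laws $P_\theta$ are equivalent, so "almost surely" does not depend on the task. Since $T=\widehat W$, the student lies in $\mathbb R^d$.

Fix $\theta,\theta'\in\Theta$ and put $v=(\theta'-\theta)/\sigma^2$. The rule is the same on both tasks. Hence the likelihood ratio between the two joint laws of $(W,W')$ is a constant times $e^{\langle v,W\rangle}$. By Bayes' formula, the conditions $\rho_\theta=0$ and $\rho_{\theta'}=0$ read

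$$\mathbb E_\theta[W-T\mid W']=0,\qquad \mathbb E_\theta[(W-T)e^{\langle v,W\rangle}\mid W']=0.$$

Since $T$ is a function of $W'$, they imply

$$\mathbb E_\theta\Big[\langle v,W-T\rangle\big(e^{\langle v,W\rangle}-e^{\langle v,T\rangle}\big)\,\Big|\,W'\Big]=0.$$

The integrand is nonnegative, and vanishes only if $\langle v,W-T\rangle=0$. Applying this to finitely many differences that span $\operatorname{span}(\Theta-\Theta)$ gives $\Pi T=\Pi W$.

For $\theta\in\Theta$, the vector $W-\Pi W$ is centered and independent of $\Pi W$. So the projection rule has $\rho_\theta=0$.

For any other rule with zero gap, $\Pi W=\Pi T$ is a function of $W'$. Therefore

$$\mathbb E_\theta[T\mid\Pi W]=\mathbb E_\theta[W\mid\Pi W]=\Pi W.$$

Convexity of $D(\theta,\cdot)$ gives $\mathbb E_\theta D(\theta,T)\ge\mathbb E_\theta D(\theta,\Pi W)$. ∎

### B.2 The Teacher Given Its Replicas, and Proof of Proposition 4.4

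Define

$$\Lambda(w)=\log\int\exp\Big(\frac{\langle\theta,w\rangle-\|\theta\|^2/2}{\sigma^2}\Big)\,\pi(d\theta),\qquad \eta(w)=\int\theta\,\pi_w(d\theta).$$

The function $\Lambda$ is smooth and convex, with $\nabla^2\Lambda=\sigma^{-4}C$. It lies between an affine function and $\|w\|^2/(2\sigma^2)$, so $\Lambda(W)$ is integrable.

The marginal density of $W$ is proportional to $e^{-\|w\|^2/(2\sigma^2)+\Lambda(w)}$. Moreover,

$$\frac{d\pi_w}{d\pi}(\theta)=\exp\Big(\frac{\langle\theta,w\rangle-\|\theta\|^2/2}{\sigma^2}-\Lambda(w)\Big). \tag{6}$$

Multiplying the marginal density by $k$ such factors shows that $W$, given $\theta_{1:k}$, has density proportional to $e^{-U}$, where

$$U(w)=\frac{\|w\|^2}{2\sigma^2}-\frac{\langle\sum_i\theta_i,w\rangle}{\sigma^2}+(k-1)\Lambda(w).$$

Since $k\ge1$,

$$\nabla^2U=\sigma^{-2}\big(I+(k-1)\sigma^{-2}C\big)\succeq\sigma^{-2}I. \tag{7}$$

Apply the covariance inequality, take traces, and average over the replicas. Together with (3), this proves Proposition 4.4. ∎

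### B.3 Proof of Theorem 4.2

**Part (i).** Given $W$, the variables $\theta,\theta_1,\theta_2,\dots$ are i.i.d. with law $\pi_W$. Thus $(W,\theta_{1:j},\theta)$ has the same law as $(W,\theta_{1:j+1})$. The posterior gap of the $j$-replica student is therefore

$$\mathbb E\|T_{j+1}-T_j\|^2=V_j-V_{j+1}. \tag{8}$$

Also $T_1=\theta_1$, so $V_1=B$. Summing (8) over $j\le k$ shows that some $j\le k$ has gap at most $B/k$.

For this student, Lemma 3.1 gives $\zeta\le2\sqrt B$ and $\epsilon\le4B/\sqrt k$. By (5), $R_j(\pi)$ is nonincreasing in $j$. Hence

$$G\ge R_j(\pi)-\epsilon\ge R_k(\pi)-4B/\sqrt k.$$

**Part (ii).** Let $\bar W=\mathbb E[W\mid W']$, where the task is averaged out. Since $\bar W=\mathbb E[\widehat W\mid W']$,

$$\rho=\mathbb E\|\widehat W-\bar W\|^2+\mathbb E\|\bar W-T\|^2. \tag{9}$$

*Step 1: the student nearly determines the posterior of the task.* Given $W'$, draw $W^\circ$ from the conditional law of $W$, independently of $(W,\theta)$. By (6),

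$$\mathrm{KL}(\pi_{w^\circ}\|\pi_w)=\sigma^{-2}\langle\eta(w^\circ),w^\circ-w\rangle-\Lambda(w^\circ)+\Lambda(w).$$

The pairs $(W^\circ,W')$ and $(W,W')$ have the same law, so the $\Lambda$ terms cancel in expectation. We obtain

$$\begin{aligned}
\sigma^2\,\mathbb E\,\mathrm{KL}(\pi_{W^\circ}\|\pi_W)
&=\mathbb E\langle\eta(W),W-\bar W\rangle\\
&=\mathbb E\langle\theta,W-\bar W\rangle\\
&=\mathbb E\langle\theta-T,\widehat W-\bar W\rangle\ \le\ \zeta\sqrt\rho=\epsilon/2 .
\end{aligned} \tag{10}$$

The second equality uses $\mathbb E[\theta\mid W,W']=\eta(W)$, which holds because the rule does not see $\theta$. The third uses $\mathbb E[W-\bar W\mid W']=0$ and conditioning on $(W',\theta)$. The inequality follows from Cauchy–Schwarz and (9).

*Step 2: the student can simulate replicas.* Let $S$ consist of $k$ independent draws from $\pi_W$, and let $S^\circ$ consist of $k$ independent draws from $\pi_{W^\circ}$. Convexity and additivity of KL divergence, together with (10), give

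$$\mathrm{KL}\big(\operatorname{Law}(W,S^\circ)\,\|\,\operatorname{Law}(W,S)\big)\le k\,\mathbb E\,\mathrm{KL}(\pi_{W^\circ}\|\pi_W)\le\frac{k\epsilon}{2\sigma^2}.$$

Let $p_y$ and $q_y$ be the conditional laws of $W$ given $S=y$ and $S^\circ=y$, respectively. Since $S$ and $S^\circ$ have the same law, the left side equals $\mathbb E\,\mathrm{KL}(q_S\|p_S)$. By (7), the transport inequality applies to each $p_y$. Thus

$$\mathbb E\,\mathcal W_2^2(q_S,p_S)\le k\epsilon. \tag{11}$$

*Step 3: simulated replicas predict the teacher.* Let $t(y)$ be the mean of $p_y$, so that $T_k=t(S)$. For each $y$, an optimal coupling and (3) give

$$\Big(\int D(t(y),w)\,q_y(dw)\Big)^{1/2}\le\Big(\int D(t(y),w)\,p_y(dw)\Big)^{1/2}+\mathcal W_2(q_y,p_y).$$

Minkowski's inequality in $y$ and (11) yield

$$\mathbb ED(t(S^\circ),W)\le\big(\sqrt{R_k(\pi)}+\sqrt{k\epsilon}\big)^2.$$

Given $W'$, the variables $S^\circ$ and $W$ are independent. So (5), applied to the $\sigma$-field generated by $(W',S^\circ)$, gives

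$$\mathbb ED(\bar W,W)\le\mathbb ED(t(S^\circ),W).$$

By (5), (3), and (9),

$$M=\mathbb ED(T,\bar W)+\mathbb ED(\bar W,W)\le\rho+\mathbb ED(\bar W,W).$$

Combining the last three displays proves (1).

*Step 4: the gain.* Suppose $\rho\le\delta B$, and put $x=\sqrt k\,\delta^{1/4}$. If $x>1/6$, the claim follows from $G\le B$. Otherwise $\delta\le1$, so Lemma 3.1 gives $\epsilon\le4B\sqrt\delta$. Since $R_k(\pi)\le B$ and $\delta\le\sqrt\delta\le x^2$,

$$G\le M+\epsilon\le R_k(\pi)+B(4x+9x^2)\le R_k(\pi)+6Bx.\qquad∎$$

### B.4 Proof of Theorem 4.3

For the upper bound, average over any finitely supported prior on $\Theta$ and apply Theorem 4.2(ii). For the lower bound, put $g=R_k(\Theta)-6B/\sqrt k$.

*Finite sets of tasks.* Fix a finite set $F\subseteq\Theta$. Let $\mathcal C\subset\mathbb R^F$ be the set of vectors

$$\big(G_\theta-\sqrt k\,\rho_\theta\big)_{\theta\in F}$$

attained by rules with $T\in\mathbb R^d$. This set is convex: choose between two rules with an independent coin, and record the coin in $W'$.

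By Theorem 4.2(i), for every probability vector $\pi$ on $F$ there is $c\in\mathcal C$ with

$$\sum_\theta\pi_\theta c_\theta\ge g+B/\sqrt k.$$

If $\mathcal C$ missed the open orthant $\{c:c_\theta>g\text{ for all }\theta\}$, a separating hyperplane would give a probability vector contradicting this. So some rule has $G_\theta-\sqrt k\,\rho_\theta>g$ on $F$. Since $G_\theta\le B$ and $g\ge-6B$, it satisfies

$$G_\theta\ge g,\qquad \rho_\theta\le7B/\sqrt k \tag{12}$$

for all $\theta\in F$. Replacing $W'$ by $T$ leaves the gain unchanged and, by Jensen's inequality, does not increase the gap. We may therefore take $W'=T$.

*Arbitrary classes.* Fix $\theta_0\in\Theta$. A rule with $W'=T\in\mathbb R^d$ is specified by a law $Q$ of $(W,T)$ whose first marginal is $P_{\theta_0}$. On task $\theta$, the joint law is $Q^\theta=\ell_\theta(w)Q$, where $\ell_\theta=dP_\theta/dP_{\theta_0}$.

Let $\mathcal K_\theta$ be the set of such $Q$ that satisfy (12) at $\theta$. By Lemma 3.1, the second moments of $Q^\theta$ are uniformly bounded on $\mathcal K_\theta$. In particular, $\mathcal K_{\theta_0}$ is tight.

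Each $\mathcal K_\theta$ is weakly closed. To see this, suppose that $Q_n\in\mathcal K_\theta$ and $Q_n\to Q$ weakly. Then $Q_n^\theta\to Q^\theta$ weakly, because $\ell_\theta$ is continuous and integrable under the fixed first marginal. Since $D(\theta,\cdot)$ is continuous and nonnegative, the inequality $G_\theta\ge g$ passes to the limit. For the gap, write

$$\rho_\theta=\sup_h\mathbb E_\theta\big[2\langle W-T,h(T)\rangle-\|h(T)\|^2\big],$$

where $h$ ranges over bounded continuous maps. Each expectation converges, by the second-moment bound. So the bound on $\rho_\theta$ also passes to the limit.

The sets $\mathcal K_{\theta_0}\cap\mathcal K_\theta$ are therefore compact. By the finite case, every finite subfamily has a common point. Hence all of them do, which gives a rule satisfying (12) on $\Theta$.

Finally, $\mathsf G$ is monotone in $\delta$ and $R_k$ is monotone in $k$, so the limits in (2) exist. In the upper bound, let $d\to\infty$, then $\delta\downarrow0$, then $k\to\infty$. In the lower bound, let $d\to\infty$, then $k\to\infty$. This proves (2). ∎

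## C Omitted Proofs in Section 5

### C.1 Proof of Corollary 5.1

**(a)** Use the uniform prior on $\Theta_d$. The posterior factorizes over blocks. Proposition 4.4 therefore gives

$$R_k(\Theta_d)\le\frac Bb\,\mathbb E\operatorname{tr}\big(I_b+(k-1)C_A(Y)\big)^{-1}.$$

Here $Y$ is a uniform point of $A$ plus standard Gaussian noise, and $C_A(Y)$ is the corresponding posterior covariance.

Every point of $A$ has positive posterior mass, so $C_A(Y)$ has rank $r$. By dominated convergence, the right side tends to $B(1-r/b)$ as $k\to\infty$. It does not depend on $d$, so (2) gives the upper bound for every loss. For squared loss, the projection rule of Theorem 4.1 attains this value.

**(b)** The class contains a $p$-dimensional affine subspace, on which the Gaussian minimax risk is $p\sigma^2$. Hence $\mathsf G_\infty\le B(1-\kappa)$.

For the lower bound, rescale so that $\sigma=1$, and write $W=\theta+Z$. We construct a rule with $\zeta_\theta^2\le p+o(d)$ and $\rho_\theta=o(d)$, uniformly in $\theta$.

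Let the subspaces be $A_1,\dots,A_N$. Let $\Pi_j$ project onto $A_j$, let $\mathbf P_j$ be its linear part, and put

$$\mathbf Q_j=I-\mathbf P_j,\qquad b_j=\theta-\Pi_j\theta.$$

Choose the subspace $A_J$ nearest to $W$, breaking ties by index. Set $T=\Pi_JW$ and $W'=(J,T)$. Then

$$T-\theta=-b_J+\mathbf P_JZ,\qquad W-T=b_J+\mathbf Q_JZ.$$

Define

$$\xi=\max_{j:\,b_j\ne0}\frac{|\langle b_j,Z\rangle|}{\|b_j\|},\qquad \omega=\max_j\big|\|\mathbf Q_jZ\|^2-(d-p)\big|,$$

with an empty maximum equal to zero. Gaussian and chi-square tail bounds with a union bound give

$$\mathbb E\xi^2=O(\log 2N),\qquad \mathbb E\omega=O\big(\sqrt{d\log2N}+\log2N\big).$$

Both are $o(d)$. Comparing $A_J$ with a subspace that contains $\theta$ gives $\|b_J\|^2\le2\xi\|b_J\|+2\omega$. Hence $\|b_J\|^2\le4\xi^2+4\omega$, and

$$\zeta_\theta^2\le\mathbb E\big[\|b_J\|^2+\|Z\|^2-(d-p)+\omega\big]=p+o(d).$$

For fixed $\theta$, conditioning on $W'$ is the same as conditioning on $(J,\mathbf P_JZ)$. Put $q_j=\Pr(J=j\mid\mathbf P_jZ)$. The Gaussian vector $\mathbf Q_jZ$ is independent of $\mathbf P_jZ$. Conditioning it on an event of probability $q_j$ gives a law at KL divergence $\log(1/q_j)$ from the original one. By the transport inequality, its conditional mean has squared norm at most $2\log(1/q_j)$. Therefore

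$$\rho_\theta\le2\,\mathbb E\|b_J\|^2+4\sum_j\mathbb E\Big[q_j\log\frac1{q_j}\Big]\le2\,\mathbb E\|b_J\|^2+4\log N=o(d).$$

The second inequality uses concavity of $q\log(1/q)$ and $\sum_j\mathbb Eq_j=1$.

**(c)** If $p=o(d)$, then $\log\binom dp=o(d)$, and part (b) applies with $\kappa=0$.

If $\liminf p/d>0$, fix an integer $b$ with $d/b\le p$ for all large $d$. The class contains $\sigma A^{\lfloor d/b\rfloor}$, padded with zeros, where $A=\{0,e_1,\dots,e_b\}$ has affine dimension $b$. The padding adds at most $b\sigma^2=o(1)$ to the bound in part (a). Hence $\mathsf G_\infty\le0$ for every loss. Copying the teacher attains zero. ∎

### C.2 Proof of Theorem 5.2

For any square-integrable function $h$ of $(W',\theta)$, conditioning and Cauchy–Schwarz give

$$\big(\mathbb E\langle W-T,h\rangle\big)^2=\big(\mathbb E\langle\widehat W-T,h\rangle\big)^2\le\rho\,\mathbb E\|h\|^2. \tag{13}$$

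**Part (i).** Under the Gaussian prior, $\theta=aW+\xi$, where $\xi\sim\mathcal N(0,a\sigma^2I_d)$ is independent of $(W,W')$. Take

$$h=\theta-aT=a(W-T)+\xi.$$

Then $\mathbb E\langle W-T,h\rangle=aM$ and $\mathbb E\|h\|^2=a^2M+a$. So (13) gives $\rho\ge\Gamma(M)$.

The replicas are $\theta_i=aW+\xi_i$, with independent copies $\xi_i$ of $\xi$. Gaussian conditioning gives

$$V_k^{-1}=(1+s)^{-1}+ka.$$

Hence $V_{k+1}=V_k/(1+aV_k)$. By (8), the $k$-replica student has gap $\Gamma(V_k)$, and its misfit is $V_k$.

**Part (ii).** Put $U=W-T$. Since $\mathbb E\mathbf P=(n/d)I$,

$$M_\theta=(1-n/d)(1+\|\theta\|^2)\to M_*.$$

Also $\|U\|^2/\|W\|^2$ has the $\operatorname{Beta}((d-n)/2,n/2)$ law, and $\|W\|^2\to1+s$ in probability. Thus $\|U\|^2\to M_*$ in probability.

*Lower bound on the gap.* This is trivial for $s=0$. For $s>0$, take $h=\theta-aT$ again. Since $U\perp T$,

$$\mathbb E_\theta\langle U,h\rangle\to(1-\gamma)s,\qquad \mathbb E_\theta\|h\|^2\to s-2a\gamma s+a^2\gamma(1+s)=s(1-a\gamma).$$

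By (13),

$$\liminf\rho_\theta\ge\frac{(1-\gamma)^2s}{1-a\gamma}=\Gamma(M_*).$$

*Upper bound on the gap.* We compute the law of $U$ given $T$, assuming $2\le n<d$.

When $\theta=0$, the variable $\|U\|^2\sim\sigma^2\chi^2_{d-n}$ is independent of $T$. By rotation invariance, $U$ is spherically symmetric in the $(d-1)$-dimensional space $T^\perp$, given $T$. Changing the task multiplies the joint law by a constant times $e^{\langle\theta,T+U\rangle/\sigma^2}$. So on task $\theta$, the conditional density of $U$ on $T^\perp$ is proportional to

$$\|u\|^{-(n-1)}\exp\Big(-\frac{\|u\|^2}{2\sigma^2}+\frac{\langle\theta,u\rangle}{\sigma^2}\Big).$$

Draw an independent $\chi\sim\chi^2_{n-1}$, and put $\tau=\sigma^2\chi/\|U\|^2$. Given $T$ and $U=u$, the density of $\tau$ is a constant, independent of $u$, times

$$\|u\|^{n-1}\,\tau^{(n-3)/2}\exp\Big(-\frac{\tau\|u\|^2}{2\sigma^2}\Big).$$

The powers of $\|u\|$ cancel. Hence, given $(T,\tau)$, the vector $U$ is Gaussian on $T^\perp$ with covariance $\sigma^2(1+\tau)^{-1}I$.

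Further conditioning cannot increase the mean squared error. Since $\sigma^2\chi\to\gamma$ in probability, bounded convergence gives

$$\mathbb E_\theta\|W-\widehat W\|^2\ge\frac{d-1}{d}\,\mathbb E_\theta\frac1{1+\tau}\longrightarrow\frac{M_*}{M_*+\gamma}=\frac{M_*}{1+aM_*}.$$

For squared loss, $\rho_\theta=M_\theta-\mathbb E_\theta\|W-\widehat W\|^2$. Therefore $\limsup\rho_\theta\le\Gamma(M_*)$.

*Averaging over the prior.* Under the Gaussian prior, $\|\theta\|^2\to s$ in probability. Also $\rho_\theta\le M_\theta\le1+\|\theta\|^2$, and the right side is uniformly integrable. So the averaged misfit and gap have the same limits. ∎
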